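\documentclass[a4paper, oneside]{amsart}

\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title[Bandwidth of $1/f^{\alpha}$ noise in heavy traffic queues]{The bandwidth exponent of $1/f^{\alpha}$ noise\\ in heavy traffic birth-death queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask over how many decades the length of a queue can exhibit $1/f^{\alpha}$ noise, for $0<\alpha<2$ and a fixed multiplicative tolerance. Arrivals are Poisson, the service rate depends on the state and is at most twice the arrival rate, and the stationary law is within a factor $H$ of a log-concave sequence. We prove that the largest possible ratio between the two ends of the band is of order $H^{\theta(\alpha)}$, with an explicit exponent: $\theta(1)=5/3$ and $\theta(3/2)=5/2$. The upper and lower bounds match up to constants, except for a factor $(\log H)^{1/3}$ at $\alpha=1$. The exponent always exceeds the Arrhenius value $1$, and it is attained by finite capacity queues whose rates are all arbitrarily close to the arrival rate. The case $H=1$ shows that the $1/f^{3/2}$ range reported for the M/M/1 queue stays bounded as the load tends to one.
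\end{abstract}

\maketitle

\section{Introduction}

A stationary signal carries $1/f^{\alpha}$ noise, with $0<\alpha<2$, when its power spectral density (PSD) follows this power law over a range of frequencies. The PSD of a reversible Markov chain is a superposition of Lorentzians, and chains can be designed to produce such exponents \cite{EG}. With finitely many states the law holds only approximately and on a finite band. The strength of a mechanism for $1/f$ noise is therefore measured by the width of that band.

Vanderbruggen \cite{V} proposed that the length of the M/M/1 queue in heavy traffic has a $1/f^{3/2}$ spectrum, and observed this slope over at least a decade in simulations. It is natural to ask how far this can be pushed, by raising the load or by modifying the service rates.

Two classical mechanisms suggest an answer in terms of the potential $-\log\pi$, where $\pi$ is the stationary law. Suppose that this potential differs from a convex one by a function of oscillation $\log H$. In the model of Dutta and Horn \cite{DH}, activation energies spread over $\log H$ give relaxation rates spread over a factor $H$. A diffusion in a logarithmic potential, which is a case of the equations of Ruseckas and Kaulakys \cite{RK}, gives $1/f^{\alpha}$ noise over a frequency ratio $H^{2/(5-2\alpha)}$, up to logarithms. In the other direction, Dechant \cite{D} bounds the PSD of a Markov process between two Lorentzians and raises the question of general constraints on $1/f$ noise. We know of no earlier work that determines the best dependence of the bandwidth on $H$.

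Here we find this dependence for birth-death queues with Poisson arrivals and service rates at most twice the arrival rate. For every fixed tolerance, the largest frequency ratio is of order $H^{\theta(\alpha)}$, where
\begin{equation}\label{eq:theta}
\theta(\alpha)=
\begin{cases}
1+\dfrac{2}{5-2\alpha}, & 0<\alpha\le 1,\\[3mm]
1+\dfrac{3-\alpha}{(2-\alpha)(5-2\alpha)}, & 1\le\alpha<2.
\end{cases}
\end{equation}
At $\alpha=1$ our upper bound has an additional factor $(\log 2H)^{1/3}$. For $\alpha=3/2$ both mechanisms above give the exponent $1$, whereas the optimum is $5/2$. We first prove the upper bound (Theorem~\ref{th:upper}) and apply it to the M/M/1 queue, whose $1/f^{3/2}$ range turns out to be a crossover of bounded width. We then construct perturbations of a finite capacity M/M/1 queue that attain the exponent (Theorem~\ref{th:lower}).

\section{Definitions and notations}

\subsection{Heavy traffic queues}

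A \textit{heavy traffic queue} is a positive recurrent birth-death process on $\{0,\dots,N\}$, where $1\le N\le\infty$, with arrival rate $1$ and service rates $0<\mu_j\le2$. Its stationary law satisfies $\pi_{j-1}=\mu_j\pi_j$. As in \cite{V}, the sign of the generator $\G$ is chosen so that it is nonnegative on $\ell^2(\pi)$. With $\nabla u_j=u_{j+1}-u_j$,
\[
\E(u)\triangleq\langle u,\G u\rangle_\pi=\sum_{j<N}\pi_j|\nabla u_j|^2,\qquad \|\G\|\le 6 .
\]

The queue has \textit{roughness at most $H$} if there is a positive log-concave sequence $g$ such that
\begin{equation}\label{eq:rough}
g_j\le\pi_j\le Hg_j\qquad\text{for all }j.
\end{equation}
Roughness $1$ means that $\mu_j$ is nondecreasing. Under (\ref{eq:rough}), all moments of $\pi$ are finite.

\subsection{Power spectral density}

The signal is the queue length $x_j=j$. Let $\sigma$ be the spectral measure of $x-\langle x\rangle$ for $\G$. With the normalization of \cite{V}, the PSD is
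\begin{equation}\label{eq:psd}
S(\omega)=\int\frac{\lambda}{\lambda^2+\omega^2}\,\sigma(d\lambda).
\end{equation}
Throughout, we write $t=1/\omega$ and $\gamma=2-\alpha$, and we use the function
\begin{equation}\label{eq:D}
D(t)\triangleq\omega^2S(\omega)=\int\frac{\lambda}{1+\lambda^2t^2}\,\sigma(d\lambda).
\end{equation}
It is nonincreasing, $D(0)=\E(x)\le1$, and $\omega^\alpha S(\omega)=t^\gamma D(t)$.

\subsection{Bandwidth}

Let $\kappa>1$. An interval $[\omega_1,\omega_2]\subset(0,\infty)$ is an \textit{$(\alpha,\kappa)$-band} if the maximum of $\omega^\alpha S(\omega)$ on it is at most $\kappa$ times the minimum. Its \textit{width} is $R=\omega_2/\omega_1$. No condition is placed on the position of the band or on the amplitude of the noise.

We write $p\lesssim q$ when $p$ is at most a constant times $q$, and $p\asymp q$ when both $p\lesssim q$ and $q\lesssim p$. The constants depend only on $\alpha$, and in Sec.~\ref{sec:upper} also on $\kappa$. A subscript $\varepsilon$ allows them to depend on $\varepsilon$.

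\section{Upper bound on the bandwidth}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let $0<\alpha<2$ and $\kappa>1$. There is a constant $B=B(\alpha,\kappa)$ such that every $(\alpha,\kappa)$-band of a heavy traffic queue of roughness at most $H$ has width
\[
R\le B\,H^{\theta(\alpha)}\quad(\alpha\ne1),\qquad\qquad R\le B\,H^{5/3}(\log 2H)^{1/3}\quad(\alpha=1).
\]
\end{theorem}

\subsection{Two length scales}

Fix $g$ as in (\ref{eq:rough}) and define
\[
b=\max_j g_j,\qquad L=\frac1b\sum_jg_j,\qquad w=\frac1{Hb}.
\]
The length $L$ is the extent of $g$. Since $\pi_j\le1/w$, the stationary law cannot concentrate on fewer than about $w$ states. Note that $bL\ge1/H$.

We need three estimates, which are proved in App.~\ref{app:estimates}. The first is a discrete form of the log-concave Poincar\'e inequality \cite{B}, combined with the perturbation argument of Holley and Stroock \cite{HS}.

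\begin{proposition}\label{prop:gap}
The spectral gap of $\G$ is at least $1/(4HL^2)$.
\end{proposition}

The second says that a stretch of states on which $\pi$ is bounded below always contributes to the PSD at its own diffusive time, whatever the rates are elsewhere.

\begin{proposition}\label{prop:floor}
Let $k\ge1$. If $\pi_j\ge p$ on $8k+1$ consecutive states, then $D(k^2)\ge pk/8$. In particular, if $L\ge40$ and $k=\lfloor L/40\rfloor$, then $D(k^2)\gtrsim bL$.
\end{proposition}

The third says that the queue moves by about $w$ within the time $Hw^2$.

\begin{proposition}\label{prop:spread}
If $w\ge30$, then $\int_0^{Hw^2}D(t)\,dt\gtrsim w^2$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th:upper}}

Below the spectral gap, $S$ varies by a factor at most $2$, so the part of the band lying there has width at most $(2\kappa)^{1/\alpha}$. For $\omega\ge6$ the function $\omega^2S(\omega)$ varies by a factor at most $2$, so that part has width at most $(2\kappa)^{1/\gamma}$. Losing a constant factor in $R$, we may thus assume that the band is $t_1\le t\le t_2$ with
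\[
1\le t_1\le t_2\le HL^2 .
\]
Since $\theta\ge\max(1,1/\gamma)$, we may also assume that $L\ge40$ and that $R^{-\gamma}$ is smaller than any prescribed constant multiple of $1/H$. As $D$ is nonincreasing and at most $1$,
\begin{equation}\label{eq:envelope}
D(t)\le\kappa\min\{1,(t_1/t)^\gamma\}+\kappa R^{-\gamma}\qquad\text{for all }t>0 .
\end{equation}

Set $\Lambda=L^2/t_1$ and $Z=w^2/t_1$, so that $R\le H\Lambda$. Insert (\ref{eq:envelope}) in Prop.~\ref{prop:floor}. The term $R^{-\gamma}$ is absorbed because $bL\ge1/H$, and we get $\Lambda^{-\gamma}\gtrsim bL=H^{-1}(\Lambda/Z)^{1/2}$. Hence
\begin{equation}\label{eq:RZ}
R\le H\Lambda\lesssim H\,(H^2Z)^{1/(2\gamma+1)} .
\end{equation}

If $w<30$, then $Z\le900$. Otherwise insert (\ref{eq:envelope}) in Prop.~\ref{prop:spread}. The term $R^{-\gamma}$ contributes $\kappa HR^{-\gamma}w^2$ and is again absorbed, which leaves
\[
Z\lesssim\int_0^{HZ}\min\{1,s^{-\gamma}\}\,ds .
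\]
Therefore $Z\lesssim1$ if $\gamma>1$, $Z\lesssim\log2H$ if $\gamma=1$, and $Z\lesssim H^{(1-\gamma)/\gamma}$ if $\gamma<1$. Substituting in (\ref{eq:RZ}) gives the theorem. \qed

\section{Application to the M/M/1 queue}

\begin{corollary}\label{cor:mm1}
If the service rates of a heavy traffic queue are nondecreasing, the width of every $(\alpha,\kappa)$-band is bounded by a constant depending only on $\alpha$ and $\kappa$. In particular, this bound is uniform over the M/M/1 queues of load $1/2\le\rho<1$.
\end{corollary}

This is the case $H=1$ of Theorem~\ref{th:upper}. For diffusions, a statement of this kind can also be read off from \cite{B} and \cite{D}.

\begin{remark}
For the M/M/1 queue the corollary agrees with the classical spectral formulas \cite{M,AW}. With service rate $1+\varepsilon$, they give
\[
\lim_{\varepsilon\to0}\varepsilon^4S(\varepsilon^2\Omega)=\frac1{\Omega^2}\left(1-\frac1{\operatorname{Re}\sqrt{1+4\ii\Omega}}\right).
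\]
The logarithmic slope of this fixed curve passes through $-3/2$ on its way from $0$ to $-2$. Raising the load shifts the crossover to lower frequencies without widening it indefinitely.
\end{remark}

\begin{remark}
In \cite{V} the exponent $3/2$ is derived from coupling coefficients of order $1/k$, computed for a Toeplitz matrix. That matrix describes a walk killed at both ends, and the order $1/k$ comes from the upper end, where the signal does not vanish. For the queue with $n$ states and $\rho=1$, the eigenvectors are $\cos(\pi k(j+1/2)/n)$. The coefficients then vanish for even $k$ and are of order $1/k^2$ for odd $k\ll n$, which is outside the range of the criterion of \cite{V}. The results of \cite{V} for the ring, where the signal does jump, are not affected.
\end{remark}

\section{Queues that attain the exponent}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $0<\alpha<2$ and $\kappa>1$. There are constants $B$ and $H_0$, depending only on $\alpha$ and $\kappa$, with the following property. For every $H\ge H_0$ and $0<\eta<1$ there is a queue of finite capacity such that:
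\begin{enumerate}
\item $|\mu_j-1|\le\eta$ for all $j$;
\item Eq.~(\ref{eq:rough}) holds with a geometric sequence $g_j=g_0\rho^j$, $\rho<1$;
\item the PSD has an $(\alpha,\kappa)$-band of width at least $H^{\theta(\alpha)}/B$.
\end{enumerate}
\end{theorem}

The construction spends the same budget $\log H$ in several places, each of which covers its own part of the band. Traps in the exponential tail of $g$ cover the lowest frequencies, over a factor $H$. A logarithmic potential, as in \cite{RK}, covers the next factor $H^{2/(5-2\alpha)}$. When $\alpha>1$, a row of boxes separated by walls covers the highest frequencies. These parts have to be joined without creating a ripple larger than $\kappa$.

\subsection{Continuous media}

A \textit{medium} is a pair $(m,c)$ of piecewise continuous functions on a compact interval, bounded above and away from zero. It defines the forms
\[
\langle u,v\rangle=\int m\,u\bar v\,dx,\qquad\E(u,v)=\int c\,u'\bar v'\,dx,
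\]
and hence a generator with reflecting ends. We define $S$ and $D$ for the signal $x$ by (\ref{eq:psd}) and (\ref{eq:D}), without normalizing the total mass.

Fast oscillations of $\pi$ allow the mass $m$ and the conductance $c$ to be chosen separately, as in Zwanzig's rough potentials \cite{Z}. The precise statement is proved in App.~\ref{app:realize}.

\begin{proposition}\label{prop:realize}
Let $(m,c)$ be a medium with $g\le c\le m\le Hg$, where $g$ is a decreasing exponential function. There is a sequence of finite capacity queues with $\max_j|\mu_j-1|\to0$, each satisfying (\ref{eq:rough}) with $4H$ in place of $H$ and a decreasing geometric sequence, whose spectra converge to that of the medium, locally uniformly on $(0,\infty)$, after rescaling frequency and amplitude.
\end{proposition}

\subsection{Self-similar profiles}

Powers of a Bessel process are known to have power law spectra \cite{KAR}. We shall let the power $\beta$ drift slowly from $1$ to $0$, and we need the corresponding profiles uniformly in $\beta$. Fix $\delta$ with $\gamma<\delta<\min(2,2\gamma)$. The next result is proved in App.~\ref{app:profile}.

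\begin{proposition}\label{prop:profile}
For $0\le\beta\le1$ there is a solution $V=V_\beta$ on $\mathbb R$ of
\begin{equation}\label{eq:ode}
-V''+2\gamma V'+\beta(2\gamma+\beta)V=\ii e^{2s}(1-V)
\end{equation}
such that, uniformly in $\beta$,
\begin{equation}\label{eq:Vbounds}
|V(s)|+|V'(s)|\lesssim\min(1,e^{\delta s}),\qquad|1-V(s)|\lesssim\min(1,e^{-2s}).
\end{equation}
The amplitude $A(\beta)\triangleq\int_{\mathbb R}e^{-2\gamma s}|V'+\beta V|^2ds$ is positive and continuous on $[0,1]$.
\end{proposition}

We also need the spectrum of a box (see for example \cite{DGS}). By the cosine expansion, a medium of length $\ell$ with $m=c=1/w$ has $D(t)=(\ell/w)\,d(t/\ell^2)$, where
\[
d(y)=\sum_{k\ \mathrm{odd}}\frac{8}{(\pi k)^2}\,\frac1{1+(\pi k)^4y^2}.
\]
The function $d$ is decreasing and $d(y)\le\min(1,y^{-2})$. We set $A_0=\int_{\mathbb R}e^{-2\gamma s}d(e^{-2s})\,ds<\infty$.

\subsection{Parameters}

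We take $\varepsilon$ small, and then $H$ large in terms of $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in all other variables, when first $H\to\infty$ and then $\varepsilon\to0$.

If $\gamma\ge1$, set $w=1$, $z_0=0$ and $\tau\equiv1$. If $\gamma<1$, define $t_c$, $w$, $z_*$, $z_0$ and $\tau$ by
\begin{gather*}
t_c=(\varepsilon^2H)^{1/\gamma},\qquad w^2=\varepsilon t_c^{1-\gamma},\qquad e^{(2\gamma+1)z_*}=\varepsilon w,\\
z_0=z_*-\varepsilon^{-1}\log(1/\varepsilon),\qquad\tau(z)=\min\{1,e^{\varepsilon(z-z_*)}\}.
\end{gather*}
In this case $\tau(z_0)=\varepsilon$, and $z_0\ge1$ for large $H$. In both cases set
\[
b=\frac1{Hw},\qquad L=(Hw)^{1/(2\gamma+1)},\qquad z_1=\log L+\tfrac12\log H,\qquad x_0=e^{z_0}.
\]
Direct substitution gives
\begin{equation}\label{eq:scales}
HL^2\asymp_\varepsilon H^{\theta(\alpha)},\qquad\text{and for }\gamma<1:\quad w^{2\gamma}\asymp_\varepsilon H^{1-\gamma},\quad(w/L)^{2\gamma+1}\le H^{-\gamma}.
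\end{equation}

\subsection{Logarithmic potential and traps}

Write $\xi=z-\log L$. Let $\beta(z)$ be the continuous function that equals $1$ for $\xi\le0$, equals $(\gamma+1/\xi)/(\gamma\xi+\log\xi)$ for $\xi\ge1/\varepsilon$, and is affine in between. Then $0<\beta\le1$ and $|\beta'|\le\varepsilon$.

Define $X(z)$ by $X'=\beta X$ and $X=e^z$ for $\xi\le0$. It satisfies
\[
\min(e^z,L)\le X\le e^z,\qquad X=a_\varepsilon L(\gamma\xi+\log\xi)\quad\text{for }\xi\ge1/\varepsilon,
\]
where $a_\varepsilon>0$ does not depend on $H$. Put
\[
\chi(z)=\tau(z)\exp\Big(-\int_z^{z+1}\log A(\beta(s))\,ds\Big),\qquad\Gamma=\frac{\chi e^{-2\gamma z}}{X^2},\qquad M=e^{2z}\Gamma .
\]
Since $\log A$ is uniformly continuous,
\begin{equation}\label{eq:chi}
\chi=(1+o(1))\,\tau/A(\beta)\asymp\tau,\qquad\chi'/\chi=o(1).
\end{equation}

The \textit{tail} of the medium is the interval $x=X(z)$, $z_0\le z\le z_1$, on which we set
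\[
m=M/X',\qquad c=\Gamma X' .
\]
In the variable $z$, the two forms of the tail are $\int Mu\bar v\,dz$ and $\int\Gamma u'\bar v'\,dz$. When $\gamma\ge1$ the tail is the whole medium.

\subsection{Boxes}

When $\gamma<1$ we add two pieces to the left of the tail. On both of them $m=1/w$. The \textit{link} is the interval $[0,x_0]$, with $c=1/w$. The \textit{core} ends at $0$ and is a row of boxes with $c=1/w$. Each box of length $\ell_k$ is flanked by its own two \textit{walls}, of length $\varepsilon\ell_k$, with $c=b$.

The lengths are defined by
\[
\int_{\log\ell_k}^{z_*}\nu(z)\,dz=k,\qquad\nu(z)=\frac w{A_0}\,e^{-(2\gamma+1)z}(1-\tau(z)),
\]
for the integers $1\le k\le\int_0^{z_*}\nu$. Comparing a sum with an integral, every nonnegative nondecreasing function $f$ satisfies
\begin{equation}\label{eq:sum}
0\le\int_0^{z_*}f(e^z)\nu(z)\,dz-\sum_kf(\ell_k)\le f(e^{z_*}).
\end{equation}
Taking $f(\ell)=\ell$ shows that the core has length $\asymp w$.

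\subsection{Proof of Theorem~\ref{th:lower}}

The spectrum of this medium is computed in App.~\ref{app:spectrum}:

\begin{proposition}\label{prop:spectrum}
For $1/\varepsilon\le t\le e^{-2/\varepsilon}HL^2$, the medium has $D(t)=(1+o(1))\,t^{-\gamma}$.
\end{proposition}

It remains to check the roughness. Let $g(x)=b\exp(-2x/(a_\varepsilon L))$. We claim that
\begin{equation}\label{eq:sandwich}
g\lesssim_\varepsilon c\le m\lesssim_\varepsilon Hg .
\end{equation}
For $x\le L$ we have $g\asymp_\varepsilon b$, because $w\le L$. On the core and the link, $b\le c\le m=Hb$. On $[x_0,L]$ we have $m=c=\chi x^{-(2\gamma+1)}$, where $L^{-(2\gamma+1)}=b$ and $x_0^{-(2\gamma+1)}\asymp_\varepsilon Hb$. For $x\ge L$, that is for $0\le\xi\le\frac12\log H$,
\[
c=\frac{\chi\beta e^{-2\gamma z}}{X}\asymp_\varepsilon\frac{b\,e^{-2\gamma\xi}}{(1+\xi)^2}\asymp_\varepsilon g,\qquad
1\le\frac mc=\frac{e^{2z}}{(\beta X)^2}\asymp_\varepsilon e^{2\xi}\le H .
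\]
This proves (\ref{eq:sandwich}).

Fix $\varepsilon$ so small that, for all large $H$, the range in Prop.~\ref{prop:spectrum} is an $(\alpha,\sqrt\kappa)$-band. By (\ref{eq:scales}) its width is $\asymp_\varepsilon H^{\theta(\alpha)}$. Prop.~\ref{prop:realize} then gives queues with $|\mu_j-1|\le\eta$ and an $(\alpha,\kappa)$-band of the same width, whose stationary laws are within a factor $B_\varepsilon H$ of a geometric sequence. Here $B_\varepsilon$ does not depend on $H$ or $\eta$. Replacing $H$ by $H/B_\varepsilon$ finishes the proof. \qed

\section{Conclusion}

For heavy traffic queues, the number of decades of $1/f^\alpha$ noise is limited by the distance of the stationary law from log-concavity, however high the load. At roughness $H$ the best possible number is $(\theta(\alpha)+o(1))\log_{10}H$ as $H\to\infty$. Thus $n$ decades of $1/f^{3/2}$ noise require a roughness of order $10^{2n/5}$, and this roughness suffices. Exact $1/f$ noise is the point at which the optimal exponent changes form. We do not know whether the factor $(\log2H)^{1/3}$ in Theorem~\ref{th:upper} is needed there.

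\appendix

\section{Proofs of Props.~\ref{prop:gap}, \ref{prop:floor} and \ref{prop:spread}}\label{app:estimates}

Let $j_*$ be a state with $g_{j_*}=b$.

\begin{proof}[Proof of Prop.~\ref{prop:gap}]
By log-concavity,
\[
\sum_{k>j}g_k\le Lg_{j+1}\le L\sqrt{g_jg_{j+1}}\quad(j\ge j_*),\qquad\sum_{k\le j}g_k\le Lg_j\quad(j<j_*).
\]
By density it suffices to consider real functions $u$ that are eventually constant. Let $v=u-u_{j_*}$. Write $v_k^2$ as a telescoping sum starting from $j_*$, and use $p^2-q^2\le2|p|\,|p-q|$ and the Cauchy--Schwarz inequality. This gives
\[
\sum_kg_kv_k^2\le2L\Big(\sum_kg_kv_k^2\Big)^{1/2}\Big(\sum_{j<N}g_j(\nabla v_j)^2\Big)^{1/2}.
\]
Hence $\operatorname{Var}_\pi(u)\le H\sum_kg_kv_k^2\le4HL^2\E(u)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:floor}]
Let $t=k^2$ and $u=(1+t\G)^{-1}x$. Then $\E(u)=\int\lambda(1+\lambda t)^{-2}d\sigma\le D(t)$. The value $u_j$ is the mean queue length at an independent exponential time of mean $t$, starting from $j$. It is nondecreasing in $j$, because two copies of the queue cannot cross without meeting. Therefore $J_j=\pi_j\nabla u_j\ge0$. With $J_{-1}=0$, and $J_N=0$ if $N$ is finite, we have
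\begin{equation}\label{eq:flux}
t(J_{j-1}-J_j)=\pi_j(j-u_j),\qquad\E(u)=\sum_jJ_j^2/\pi_j .
\end{equation}
Let the given states be $a-4k,\dots,a+4k$. If $u$ increases by at least $k$ across them, then $\E(u)\ge pk^2/(8k)$ and we are done. Assume that it increases by less than $k$.

Suppose first that $u_a\le a$. Then $j-u_j\ge k$ for $a+2k\le j\le a+4k$. Put $T_j=\sum_{l=j}^{a+4k}\pi_l$. Summing (\ref{eq:flux}) and using $J_{a+4k}\ge0$, we get $tJ_j\ge kT_{j+1}$ for the $k$ states $a+2k\le j<a+3k$. Since $\pi_j\le2\pi_{j+1}$, we have $T_j\le3T_{j+1}$. Summing over these $k$ states,
\[
\sum_j\frac{\pi_j}{T_{j+1}^2}\le3\sum_j\Big(\frac1{T_{j+1}}-\frac1{T_j}\Big)\le\frac3{T_{a+3k}}\le\frac3{pk}.
\]
By Cauchy--Schwarz, $\sum_jT_{j+1}^2/\pi_j\ge pk^3/3$. Thus $\E(u)\ge(k/t)^2pk^3/3=pk/3$.

Suppose now that $u_a>a$. Then $u_j-j\ge k$ for $a-4k\le j\le a-2k$. Put $T_j=\sum_{l=a-4k}^j\pi_l$. For the $k$ states $a-3k<j\le a-2k$ we get $tJ_j\ge kT_j$, and $\sum_j\pi_j/T_j^2\le1/T_{a-3k}\le1/(pk)$. As before, $\E(u)\ge pk$.

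For the last assertion, let the interval $\{g\ge b/2\}$ contain $n$ states. Log-concavity gives $g_{j_*\pm r}\le b\,2^{-\lfloor r/n\rfloor}$, so $L\le4n$. If $L\ge40$ and $k=\lfloor L/40\rfloor$, then $8k+1\le n$, and we may take $p=b/2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:spread}]
Let $T=Hw^2$. By the spectral theorem,
\[
\int_0^TD(t)\,dt=\int\arctan(\lambda T)\,d\sigma\ge\int\frac{\lambda T}{1+\lambda T}\,d\sigma=\min_u\big\{\|x-u\|_\pi^2+T\E(u)\big\}.
\]
Since $\pi_j\le1/w\le1/30$, the states split into five consecutive intervals $I_1,\dots,I_5$, each of probability at least $1/6$. Each of them contains at least $w/6$ states.

Fix a real function $u$. If $|x-u|\ge w/24$ on all of $I_2$ or on all of $I_4$, then $\|x-u\|_\pi^2\gtrsim w^2$. Otherwise choose $i\in I_2$ and $j\in I_4$ at which $|x-u|<w/24$. With $\ell=j-i\ge w/6$, we have $u_j-u_i\ge\ell/2$.

Some $k\in I_3$ has $g_k\ge1/(6H\ell)$. If $g_j<1/(12H\ell)$, then $g_j<g_k/2$, and log-concavity gives $g_{j+r}\le g_j2^{-\lfloor r/\ell\rfloor}$. This would imply $\pi(I_5)\le2H\ell g_j<1/6$, which is false. The same argument applies to $g_i$ and $I_1$. Hence $\pi\ge g\ge1/(12H\ell)$ on $[i,j]$, and
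\[
T\E(u)\ge Hw^2\cdot\frac1{12H\ell}\cdot\frac{(\ell/2)^2}{\ell}=\frac{w^2}{48}.\qedhere
\]
\end{proof}

\section{Proof of Prop.~\ref{prop:realize}}\label{app:realize}

For a medium, let $U$ be the unique solution of
\begin{equation}\label{eq:U}
\E(U,\varphi)+\ii\omega\langle U,\varphi\rangle=\E(x,\varphi)\qquad\text{for all }\varphi\in W^{1,2}.
\end{equation}
Expanding in eigenfunctions gives $D(t)=\E(x-U)$. In terms of $J=c(1-U')$, these relations read
\begin{equation}\label{eq:system}
U'=1-J/c,\qquad J'=-\ii\omega mU,\qquad J=0\text{ at both ends},\qquad D(t)=\int|J|^2/c\,dx.
\end{equation}

\begin{proof}
The functions $p_\pm=m\pm\sqrt{m^2-mc}$ have arithmetic mean $m$ and harmonic mean $c$, and they lie between $g/2$ and $2Hg$. Let $p_n$ equal $p_+$ and $p_-$ alternately on $2n$ equal subintervals. Then $p_n\to m$ and $1/p_n\to1/c$ in the weak-$*$ sense.

Smooth $p_n/g$, keeping its values in $[1/2,2H]$, with an $L^1$ error at most $1/n$. Sample the resulting function $p_n$ on a grid $y_0,\dots,y_N$ of mesh $h\le1/n$. Take $h$ so small that the corresponding step function is within $1/n$ of $p_n$ in $L^1$, and that all the ratios $\mu_j=p_n(y_{j-1})/p_n(y_j)$ are within $1/n$ of $1$. These are the service rates. The stationary law is proportional to $p_n(y_j)$, which gives the bound $4H$.

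The forms $h\sum p_n(y_j)|u_j|^2$ and $h\sum p_n(y_j)|\nabla u_j/h|^2$ have generator $h^{-2}\G$. For the signal $y_j$, their PSD is a constant multiple of $S_{\mathrm{queue}}(h^2\omega)$. It is given by (\ref{eq:system}) with difference quotients in place of derivatives and $p_n$ in place of both $m$ and $c$.

Let $\omega_n\to\omega>0$, and let $U_n,J_n$ be the discrete solutions at frequency $\omega_n$. Testing the discrete form of (\ref{eq:U}) with $U_n$ bounds $\E(U_n)$ and $\omega_n\|U_n\|^2$ by $\E(x)$. The piecewise linear interpolants of $U_n$ and $J_n$ are therefore bounded in $W^{1,2}$, and subsequences converge uniformly. The weak-$*$ convergence of $p_n$ and $1/p_n$ lets us pass to the limit in the integrated form of (\ref{eq:system}) and in the formula for $D$. The limit problem has a unique solution, so the whole sequence converges. As the sequence $\omega_n$ was arbitrary, the convergence is locally uniform.
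\end{proof}

\section{Proof of Prop.~\ref{prop:profile}}\label{app:profile}

\begin{proof}
Let $\psi$ be a smooth function equal to $0$ for $s\le-1$ and to $1$ for $s\ge0$. Then $V=\psi+W$ solves (\ref{eq:ode}) if
\[
-W''+2\gamma W'+\big(\beta(2\gamma+\beta)+\ii e^{2s}\big)W=f,
\]
where $f=\ii e^{2s}(1-\psi)+\psi''-2\gamma\psi'-\beta(2\gamma+\beta)\psi$ satisfies $|f|\lesssim\min(1,e^{2s})$. For $e^{-\gamma s}W$ this is the modified Bessel equation of order $n=\gamma+\beta$ in the variable $ae^s$, where $a=e^{\ii\pi/4}$. A solution is
\[
W(s)=\int_{\mathbb R}e^{\gamma(s-s')}I_n\big(ae^{\min(s,s')}\big)K_n\big(ae^{\max(s,s')}\big)f(s')\,ds' .
\]
We use the standard bounds \cite[Ch.~10]{DLMF}, which are uniform for $n\in[\gamma,\gamma+1]$:
\begin{align*}
|I_n(ay)|&\lesssim y^n,&|K_n(ay)|&\lesssim y^{-n}&&(0<y\le1),\\
|I_n(ay)|&\lesssim y^{-1/2}e^{y/\sqrt2},&|K_n(ay)|&\lesssim y^{-1/2}e^{-y/\sqrt2}&&(y\ge1).
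\end{align*}
Applying $y\partial_y$ multiplies each bound by at most a constant times $1+y$.

For $s\le0$, the Bessel kernel and its $s$-derivative are $\lesssim e^{-\gamma|s-s'|}$. Since $|f(s')|\lesssim e^{\delta s'}$ and $0<\delta<2\gamma$, we get $|W|+|W'|\lesssim e^{\delta s}$.

For $s\ge0$, put $y=e^s$ and $y'=e^{s'}$. The range $y'\le1$ contributes an amount exponentially small in $y$. On $y'\ge1$ the Bessel kernel is $\lesssim(yy')^{-1/2}e^{-|y-y'|/\sqrt2}$, and $ds'=dy'/y'$. Hence $|W|\lesssim y^{-2}$ and $|W'|\lesssim y^{-1}$. This proves (\ref{eq:Vbounds}).

By dominated convergence $V$, $V'$ and then $A$ are continuous in $\beta$; the last step uses $\delta>\gamma$. If $A(\beta)=0$, then $V$ is a multiple of $e^{-\beta s}$. This is incompatible with $V(-\infty)=0$ and $V(+\infty)=1$.
\end{proof}

\section{Proof of Prop.~\ref{prop:spectrum}}\label{app:spectrum}

We build an approximate solution of (\ref{eq:U}). Let $\Nn(\varphi)=\E(\varphi)+\omega\|\varphi\|^2$.

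\begin{lemma}\label{lem:residual}
Let $\tilde U\in W^{1,2}$ and $r(\varphi)=\E(x-\tilde U,\varphi)-\ii\omega\langle\tilde U,\varphi\rangle$. If $|r(\varphi)|\le q\,\Nn(\varphi)^{1/2}$ for all $\varphi$ with $\int m\varphi\,dx=0$, then
\[
\big|D(t)^{1/2}-\E(x-\tilde U)^{1/2}\big|\le\sqrt2\,q .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be $U-\tilde U$ minus its mean. By (\ref{eq:U}), $r(\varphi)=\E(\varphi)+\ii\omega\|\varphi\|^2$, and the modulus of this number is at least $\Nn(\varphi)/\sqrt2$. Hence $\E(U-\tilde U)\le\Nn(\varphi)\le2q^2$. The triangle inequality concludes.
\end{proof}

It suffices to find $\tilde U$ with $\E(x-\tilde U)=(1+o(1))t^{-\gamma}$ and $q=o(1)t^{-\gamma/2}$. Set
\[
z_t=\tfrac12\log t,\qquad s=z-z_t,\qquad\beta_t=\beta(z_t),\qquad\varpi(z)=\min(\omega,e^{-2z}).
\]
The assumption on $t$ says that $\frac12\log(1/\varepsilon)\le z_t\le z_1-1/\varepsilon$. We regard $V=V_{\beta_t}(z-z_t)$ and $P=1-V$ as functions of $z$. By (\ref{eq:Vbounds}), $\omega|P|\lesssim\varpi$. On the tail we take
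\[
\tilde U=XP .
\]

\subsection{Energy of the tail}

Since $x-\tilde U=XV$, the tail contributes to $\E(x-\tilde U)$ the amount
\begin{equation}\label{eq:tailenergy}
t^{-\gamma}\int_{z_0}^{z_1}\chi\,e^{-2\gamma s}|V'+\beta V|^2dz=(\tau(z_t)+o(1))\,t^{-\gamma}.
\end{equation}
Indeed, the integrand is $\lesssim e^{-2\gamma s}\min(1,e^{2\delta s})$, which is integrable. For bounded $s$ we have $\beta=\beta_t+o(1)$ and $\chi=\tau(z_t)/A(\beta_t)+o(1)$, by (\ref{eq:chi}) and because $\tau$ is $\varepsilon$-Lipschitz. Extending the integral to $\mathbb R$ changes it by $o(1)$: on $z>z_1$ we have $s\ge1/\varepsilon$, and on $z<z_0$ we have either $\chi\lesssim\varepsilon$ (if $\gamma<1$) or $s\le-z_t$ (if $\gamma\ge1$).

\subsection{Residual of the tail}

The tail contributes to $r(\varphi)$ the amount
\[
r_T(\varphi)=\int_{z_0}^{z_1}\big(\Gamma(XV)'\bar\varphi'-\ii\omega MXP\bar\varphi\big)\,dz .
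\]
Write $\varphi=\varphi_0+\psi$, where $\varphi_0$ is the value at $z_0$. We have $-\Gamma'/\Gamma=2\gamma+2\beta-\chi'/\chi\ge\gamma$. Integrating $(\Gamma|\psi|^2)'$ and using Cauchy--Schwarz gives the Hardy inequality
\begin{equation}\label{eq:hardy}
\Gamma(z_1)|\psi(z_1)|^2+\int_{z_0}^{z_1}\Gamma|\psi|^2dz\lesssim\E(\varphi).
\end{equation}
Let $F=V'+\beta_tV$. Eq.~(\ref{eq:ode}) says that $F'-(2\gamma+\beta_t)F=-\ii\omega e^{2z}P$, so
\[
(\Gamma XF)'=-\ii\omega MXP+(\chi'/\chi+\beta_t-\beta)\Gamma XF .
\]
An integration by parts now gives
\[
r_T(\psi)=(\Gamma XF\bar\psi)(z_1)+\int_{z_0}^{z_1}\Gamma X\Big((\beta-\beta_t)V\bar\psi'-(\chi'/\chi+\beta_t-\beta)F\bar\psi\Big)dz .
\]
Here $\Gamma X^2\lesssim t^{-\gamma}e^{-2\gamma s}$, $|\beta-\beta_t|\le\varepsilon|s|$ and $\chi'/\chi=o(1)$. By (\ref{eq:Vbounds}), (\ref{eq:hardy}) and Cauchy--Schwarz,
\[
|r_T(\psi)|\le o(1)\,t^{-\gamma/2}\E(\varphi)^{1/2}.
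\]
For the constant part of $\varphi$ we have
\[
|r_T(\varphi_0)|\lesssim\Theta|\varphi_0|,\qquad\Theta\triangleq\int_{z_0}^{z_1}\frac{\tau\varpi\,e^{(2-2\gamma)z}}X\,dz .
\]
We show next that, for $\varphi$ of mean zero,
\begin{equation}\label{eq:anchor}
\Theta^2|\varphi_0|^2\le o(1)\,t^{-\gamma}\Nn(\varphi).
\end{equation}

\subsection{The case $\gamma\ge1$}

Since $1/X\le e^{-z}+1/L$, we have $\Theta\lesssim\omega(1+z_1/L)\lesssim\omega$. Since $\varphi$ has mean zero and $\int_0^{z_t}M\,dz\gtrsim1$,
\[
|\varphi_0|\lesssim\int_0^{z_t}M|\psi|\,dz+\int_{z_t}^{z_1}M|\varphi|\,dz .
\]
Cauchy--Schwarz and (\ref{eq:hardy}) give
\begin{align*}
|\varphi_0|^2&\lesssim\Nn(\varphi)\Big(\int_0^{z_t}\frac{M^2}\Gamma\,dz+t\int_{z_t}^{z_1}M\,dz\Big)\\
&\lesssim t^{2-\gamma}\Nn(\varphi)\Big(\int_0^{z_t}\frac{e^{(4-2\gamma)(z-z_t)}}{X^2}\,dz+\int_{z_t}^{z_1}\frac{dz}{X^2}\Big).
\end{align*}
The last bracket is $o(1)$, because $X^{-2}\le e^{-2z}+L^{-2}$, $z_t\to\infty$ and $z_1/L^2\to0$. This proves (\ref{eq:anchor}). As $\tau\equiv1$ and the tail is the whole medium, Prop.~\ref{prop:spectrum} follows for $\gamma\ge1$.

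\subsection{The case $\gamma<1$}

On an interval of length $\ell$ with an endpoint at $x_0$, we have $|\varphi_0|^2\le2\ell^{-1}\int|\varphi|^2dx+2\ell\int|\varphi'|^2dx$. We use this twice. On $[x_0,2x_0]$ we have $m=c\asymp\varepsilon x_0^{-(2\gamma+1)}$. To the left of $x_0$ we have $m=1/w$ and $c\ge b$, and we may take $\ell\asymp\min(w,\sqrt{t/H})$. Thus
\[
|\varphi_0|^2\lesssim\frac{\Nn(\varphi)}{\max(Y_1,Y_2)},\qquad Y_1=\varepsilon x_0^{-2\gamma}\varpi(z_0),\qquad Y_2=\omega\min\Big\{1,\frac{\sqrt{t/H}}w\Big\}.
\]
Write $\Theta=\Theta_1+\Theta_2$ by splitting the integral at $z=\log L$.

In $\Theta_1$ we use $X=e^z$, $\tau\le\varepsilon e^{\varepsilon(z-z_0)}$ and $\varpi(z)^2\le\varpi(z_0)\,\omega^\gamma e^{-2(1-\gamma)z}$. This gives $\Theta_1\lesssim\varepsilon\varpi(z_0)^{1/2}\omega^{\gamma/2}x_0^{-\gamma}$, so $\Theta_1^2/Y_1\lesssim\varepsilon t^{-\gamma}$.

In $\Theta_2$ we use $X\ge L$. With $T=\max(t,L^2)$, this gives $\Theta_2\lesssim L^{-1}T^{-\gamma}$. Since $L^2\le T\le HL^2$ and $L^{2\gamma+1}=Hw$,
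\[
\frac{t^\gamma\Theta_2^2}{Y_2}\lesssim\frac{T^{1-\gamma}+w\sqrt H\,T^{1/2-\gamma}}{L^2}\le\frac{H^{1-\gamma}}{L^{2\gamma}}+H^{-1/2}+H^{-\gamma}.
\]
This is $o(1)$ by (\ref{eq:scales}), and (\ref{eq:anchor}) is proved.

It remains to define $\tilde U$ on the link and the core. For a region $\Omega$, put
\[
\cost(\Omega)=\int_\Omega\big(c|1-\tilde U'|^2+\omega m|\tilde U|^2\big)dx .
\]
The region contributes at most $\cost(\Omega)$ to $\E(x-\tilde U)$, and at most $\cost(\Omega)^{1/2}\Nn(\varphi)^{1/2}$ to $|r(\varphi)|$. Regions of total cost $\lesssim\varepsilon t^{-\gamma}$ are therefore negligible.

\smallskip
\textit{The link.} Take $\tilde U=xP(z_0)$, which matches the tail at $x_0$ and vanishes at $0$. We have $|V(z_0)|^2\lesssim(x_0^2/t)^\gamma$ and $\omega|P(z_0)|^2\lesssim\varpi(z_0)\le t^{-\gamma}x_0^{2\gamma-2}$. The cost is thus $\lesssim t^{-\gamma}x_0^{2\gamma+1}/w\le\varepsilon t^{-\gamma}$.

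\smallskip
\textit{The core, when $t>t_c$.} Take $\tilde U=x$. The cost is $\lesssim w^2/t\le\varepsilon t^{-\gamma}$. Moreover $e^{2z_*}\le w^2\le t_c$, so $\tau(z_t)=1$. The result follows from (\ref{eq:tailenergy}).

\smallskip
\textit{The core, when $t\le t_c$.} On a box of length $\ell$ and center $y$, take the exact solution of (\ref{eq:U}) for that box alone:
\[
\tilde U(x)=\frac{\sinh\big(\sqrt{\ii\omega}\,(x-y)\big)}{\sqrt{\ii\omega}\,\cosh\big(\sqrt{\ii\omega}\,\ell/2\big)} .
\]
The box then contributes nothing to $r$. At its ends, $|\tilde U|\lesssim\min(\ell,\sqrt t)$. On each wall let $\tilde U$ be affine, matching the box and vanishing at the outer end. There $|\tilde U'|\lesssim1/\varepsilon$. By (\ref{eq:sum}), the total cost of the walls is
\[
\lesssim\frac{bw}\varepsilon+\frac\varepsilon w\sum_k\ell_k\min(1,\ell_k^2/t)\lesssim\frac1{\varepsilon H}+\varepsilon\int_{\mathbb R}e^{-2\gamma z}\min(1,e^{2z}/t)\,dz\lesssim\varepsilon t^{-\gamma},
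\]
where we used $1/(\varepsilon H)=\varepsilon t_c^{-\gamma}$ and $0<\gamma<1$.

The boxes contribute $\sum_kf(\ell_k)$ to $\E(x-\tilde U)$, where $f(\ell)=(\ell/w)\,d(t/\ell^2)$ is increasing. Since $d(y)\le y^{-\gamma}$, we have $f(e^{z_*})\le\varepsilon t^{-\gamma}$. So (\ref{eq:sum}) gives
\begin{align*}
\sum_kf(\ell_k)&=\frac{t^{-\gamma}}{A_0}\int_{-z_t}^\infty\big(1-\tau(z_t+s)\big)e^{-2\gamma s}d(e^{-2s})\,ds+O(\varepsilon t^{-\gamma})\\
&=\big(1-\tau(z_t)+o(1)\big)\,t^{-\gamma}.
\end{align*}
Adding (\ref{eq:tailenergy}), we obtain $\E(x-\tilde U)=(1+o(1))t^{-\gamma}$. Lemma~\ref{lem:residual} completes the proof. \qed

\end{document}
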